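# Identifying Adjustment Sets from Observational and Experimental Data: A Counting Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational records can sharpen the conclusions of a randomized trial if the covariates in use form an adjustment set. Triantafillou, Jabbari and Cooper (2023) compute a posterior probability that they do. Their main theorem says that, for discrete data, this probability tends to 1 for adjustment sets and to 0 for all other sets. We give a short proof, with almost sure convergence and arbitrary Dirichlet priors. The posterior odds are, up to constants, a power of the sample size times the probability of the data in Fisher's exact test, and this reduces the theorem to counting tables. No entropies, likelihood expansions or iterated-logarithm estimates are needed. We also show that the original paper's standing assumption of adjustment faithfulness cannot be dropped.

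## 1 INTRODUCTION

A clinician who wants to predict an outcome $Y$ under a treatment $X$ may have two sources of evidence:

1. Observational data $D_o$, with $N_o$ records, in which treatment may be confounded.
2. Experimental data $D_e$, with $N_e$ records, in which treatment is randomized.

The two can be pooled after conditioning on covariates $\mathbf Z$ if $\mathbf Z$ is an adjustment set. The Overlap algorithm of Triantafillou et al. (2023), hereafter TJC, assigns a posterior probability to this hypothesis. Their Theorem 1 states that the posterior converges to the truth.

The delicate case is the one in which $\mathbf Z$ is an adjustment set. Pooled and separate models then fit equally well in the limit, and the evidence for pooling grows only logarithmically. The usual proofs expand each marginal likelihood into a fit term and a penalty, and must then show that the random fluctuation of the fit stays below the penalty. We avoid this comparison. Our contributions are:

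1. We prove the theorem by counting. The only concentration result used is Hoeffding's inequality, at a deliberately crude scale.
2. The proof gives convergence with probability 1, for all Dirichlet priors, and for sample sizes that are merely comparable rather than equal.
3. We show that adjustment faithfulness, which TJC assume for their method, is exactly the condition under which the conclusion holds.

Section 2 fixes the setting, Section 3 presents the theorem and the idea of its proof, and Section 4 covers earlier work. Appendix A examines the faithfulness assumption. Appendix B contains the complete proof.

## 2 PRELIMINARIES

The treatment $X$, the outcome $Y$ and the pre-treatment covariates $\mathbf V$ take finitely many values, and $X$ and $Y$ take at least two each. They are the observed variables of a causal Bayesian network, with acyclic directed mixed graph (ADMG) $\mathcal G$ and distribution $\mathcal P$. Randomizing $X$ gives the distribution $\mathcal P_{\overline X}$.

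A set $\mathbf Z\subseteq\mathbf V$ is an *adjustment set* if it blocks every backdoor path from $X$ to $Y$ in $\mathcal G$. By Rule 2 of the do-calculus (Pearl, 2000), every adjustment set satisfies

$$P(Y\mid do(X),\mathbf Z)=P(Y\mid X,\mathbf Z).\tag{1}$$

TJC adopt the converse as their Assumption 1. When both data sets measure $\mathbf Z$, as in the theorem, it reads as follows.

**Assumption 1** (Adjustment faithfulness). *If $\mathbf Z$ is not an adjustment set, then Eq. 1 fails for some values of $X$, $Y$ and $\mathbf Z$.*

Fix $\mathbf Z$. Let $j=1,\dots,q$ index the configurations of $(X,\mathbf Z)$, let $k=1,\dots,r$ index the values of $Y$, and put

$$d=q(r-1)\ge2 .$$

We write $\theta^o_{jk}$ and $\theta^e_{jk}$ for the probability of $Y=k$ given configuration $j$ under $\mathcal P$ and $\mathcal P_{\overline X}$, respectively. Thus Eq. 1 says that $\theta^o=\theta^e$.

The numbers of records in cell $(j,k)$ of $D_o$ and $D_e$ are $u_{jk}$ and $v_{jk}$. We call the pair $(u,v)$ the *table*, and put $n=N_o+N_e$. For any array $c=(c_{jk})$, we write $c_j=\sum_k c_{jk}$.

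## 3 THE CONVERGENCE THEOREM

### 3.1 Computing $P(\mathcal H^a_{\mathbf Z}\mid D_o,D_e)$

Let $\mathcal H^a_{\mathbf Z}$ be the hypothesis that $\mathbf Z$ is an adjustment set, and $\mathcal H^{\overline a}_{\mathbf Z}$ its negation. For fixed Dirichlet parameters $\alpha_{jk}>0$, the Bayesian Dirichlet score (Heckerman et al., 1995) of a count array $c$ is

$$m(c)=\prod_j\frac{\Gamma(\alpha_j)}{\Gamma(\alpha_j+c_j)}\prod_k\frac{\Gamma(\alpha_{jk}+c_{jk})}{\Gamma(\alpha_{jk})}.\tag{2}$$

The method scores $D_e$ given $D_o$ by $m(u+v)/m(u)$ under $\mathcal H^a_{\mathbf Z}$, and by $m(v)$ under $\mathcal H^{\overline a}_{\mathbf Z}$ (TJC, Table 1). Each hypothesis has prior weight $1/2$, so

$$P(\mathcal H^a_{\mathbf Z}\mid D_o,D_e)=\frac1{1+R_n},\qquad R_n=\frac{m(u)\,m(v)}{m(u+v)}.\tag{3}$$

Other fixed positive weights multiply $R_n$ by a constant and do not affect what follows.

**Assumption 2** (Sampling). *The distributions $\mathcal P$ and $\mathcal P_{\overline X}$ are strictly positive. Independent records, drawn from $\mathcal P$ for $D_o$ and from $\mathcal P_{\overline X}$ for $D_e$, are added one at a time according to a fixed schedule. For large $n$, the ratio $N_o/N_e$ lies between two positive constants.*

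The equal growth considered by TJC is obtained by alternating between the two sources.

**Theorem 1.** *Under Assumptions 1 and 2, with probability 1,*

$$\lim_{n\to\infty}P(\mathcal H^a_{\mathbf Z}\mid D_o,D_e)=\begin{cases}1,&\text{if }\mathbf Z\text{ is an adjustment set for }X\text{ and }Y,\\0,&\text{otherwise.}\end{cases}$$

The statement in TJC also asks that $\mathcal P$ be a perfect map for $\mathcal G$, and it does not repeat the standing Assumption 1. We do not need the perfect-map condition. Appendix A shows that this condition cannot replace Assumption 1: on that reading the statement would be false.

### 3.2 Counting Tables

Define

$$M(c)=\prod_j\frac{c_j!}{\prod_k c_{jk}!},\qquad h(u,v)=\frac{M(u)\,M(v)}{M(u+v)}=\prod_j\frac{\prod_k\binom{u_{jk}+v_{jk}}{u_{jk}}}{\binom{u_j+v_j}{u_j}}.\tag{4}$$

The *margins* of a table are the numbers $u_j$, $v_j$ and $u_{jk}+v_{jk}$. On the tables with given margins, $h$ is the hypergeometric distribution of Fisher's exact test. It describes the following experiment: independently for each $j$, draw $u_j$ balls without replacement from an urn holding $u_{jk}+v_{jk}$ balls of color $k$, for $k=1,\dots,r$.

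The idea of the proof is that $R_n$ has order $n^{-d}/h$. If Eq. 1 holds, then $h$ is the true distribution of the table given its margins. The expectation of a reciprocal probability over a set is just the size of that set. Far fewer than $n^d$ tables are plausible, so $R_n$ is small. If Eq. 1 fails, the table lies far in the tail of $h$, so $R_n$ is large. Appendix B gives the proof.

## 4 RELATED WORK

**Convergence of the adjustment score.** TJC expand the scores by Stirling's formula into conditional entropies and penalties, and compare the entropies by concavity (their Lemmas 5–7 and Eqs. 15–44). For an adjustment set, their Eq. 43 discards a difference of empirical entropies that has been multiplied by the sample size. Justifying that step takes a further bound on the rate of convergence. Our proof uses none of their lemmas. Lelova et al. (2025) give an analogous theorem for transporting effects between populations.

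**Consistency of Bayes factors.** The statistical content of Theorem 1 belongs to a classical family of results (Schwarz, 1978; Haughton, 1988), surveyed by Chib and Kuffner (2016). The closest instances are the two-sample test of Holmes et al. (2015) and the Dirichlet tests of conditional independence discussed by Suzuki (2017).

The shortest earlier route to almost sure convergence that we know follows Hannan and Quinn (1979) and Suzuki (2006). It combines an expansion of the scores, positivity of relative entropy, a quadratic bound on the log-likelihood ratio, and the law of the iterated logarithm. That route needs fine control of the counts. Knowing them to within $n^{3/5}$ bounds the log-likelihood ratio only by $O(n^{1/5})$, far above the penalty $\frac d2\log n$. In our proof this crude accuracy is enough, and neither the likelihood ratio nor the penalty appears.

**Sources of our ingredients.** Conditioning on margins is due to Fisher (1935). Its connection with Dirichlet Bayes factors is well known (Gunel and Dickey, 1974; Good, 1976). Our expectation bound is a finite counterpart of arguments showing that an oversized model has little prior mass near the truth (Chambaz and Rousseau, 2008; Ghosal et al., 2008). Deducing a zero limit from a summable weighted series and small increments is a familiar device in stochastic approximation (e.g., Bertsekas and Tsitsiklis, 2000). What we add is their combination into a proof of the theorem, which we have not seen elsewhere. The example in Appendix A uses the known fact that confounding can cancel across the levels of a covariate (Greenland et al., 1999; Geng et al., 2001).

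## 5 CONCLUSIONS

Convergence of the adjustment score follows from a count of tables with fixed margins, together with the fact that one record changes the odds very little. Like the original theorem, our result concerns discrete covariates measured in both data sets. It does not cover covariates that are missing from the experiment.

## A ON THE ASSUMPTION OF ADJUSTMENT FAITHFULNESS

This appendix explains why Assumption 1 must be part of the theorem. It is not used in the proof.

Lemmas 3 and 4 below use only Assumption 2. They show that the posterior tends to 1 when Eq. 1 holds and to 0 when it fails. Hence the conclusion of Theorem 1 holds for a set $\mathbf Z$ *if and only if* Assumption 1 holds for that set.

Theorem 4 in the supplement of TJC asserts that ordinary faithfulness implies this condition. The following example shows that it does not. Let $\mathcal G$ have edges $W\to X$, $W\to Y$ and $X\to Y$. Let $W$ be uniform on $\{-1,0,1\}$, let $X,Y\in\{0,1\}$, and set

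$$P(X=1\mid w)=\frac{2+w}{4},\qquad P(Y=1\mid x,w)=\frac{1+x+w^2}{4}.$$

In the experiment, $X$ is assigned by a fair coin. Both distributions are strictly positive.

The set $\mathbf Z=\emptyset$ leaves the path $X\leftarrow W\to Y$ open, so it is not an adjustment set. However, $P(w\mid x)=(2\pm w)/6$, so $E[W^2\mid x]=2/3=E[W^2]$ and

$$P(Y=1\mid x)=\frac{5+3x}{12}=P(Y=1\mid do(x)).$$

By Lemma 3, the posterior probability that $\emptyset$ is an adjustment set tends to 1.

Yet $\mathcal P$ is a perfect map for $\mathcal G$. The graph is complete, so we must check that every pair of variables is dependent, both marginally and given the third.

- The three marginal dependences hold because $P(X=1\mid w)$, $P(Y=1\mid x)$ and $P(Y=1\mid w)=(6+w+4w^2)/16$ are nonconstant.
- The two conditional dependences involving $Y$ hold because $P(Y=1\mid x,w)$ varies in each argument.
- Given $Y=1$, the odds of $X=1$ are $9/2$ at $w=1$ and $1/2$ at $w=-1$, so $X$ and $W$ are dependent given $Y$.

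The step that fails in TJC's argument is the use of Rule 2 after several values of $W$ have been merged into one event. Here $P(Y=1\mid do(X=1),W\ne1)=5/8$, whereas $P(Y=1\mid X=1,W\neq1)=7/12$.

## B PROOFS

### B.1 Proof of Convergence

Lemma 2 relates $R_n$ to $h$. Lemmas 3 and 4 treat the cases $\theta^o=\theta^e$ and $\theta^o\ne\theta^e$. Assumption 2 is in force throughout. All estimates are for $n$ beyond a nonrandom threshold, and their constants are nonrandom and independent of $n$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

We use two textbook facts.

- **Euler's limit formula.** For fixed $\alpha>0$, we have $\Gamma(t+\alpha)/t!\sim t^{\alpha-1}$ as the integer $t$ tends to infinity.
- **Hoeffding's inequality** (Hoeffding, 1963, Theorem 1 and Section 6). Let $S$ count the successes in $s$ independent trials, or in $s$ draws without replacement from an urn. Then $P(|S-ES|\ge t)\le2\exp(-2t^2/s)$ for all $t>0$.

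Put $\varepsilon_n=n^{-2/5}$. Call a table *typical* if every $u_{jk}$ and $v_{jk}$ is within $n\varepsilon_n$ of its expectation. Let $A_n$ be the event that the table of the first $n$ records is typical. Hoeffding's inequality gives $P(A_n^c)\le4qr\exp(-2n^{1/5})$, which is summable. By the Borel–Cantelli lemma, *almost surely $A_n$ holds for all large $n$.* On $A_n$, strict positivity and $N_o\asymp N_e\asymp n$ give

$$u_{jk}\asymp v_{jk}\asymp n,\qquad\frac{u_{jk}}{u_j}=\theta^o_{jk}+O(\varepsilon_n),\qquad\frac{v_{jk}}{v_j}=\theta^e_{jk}+O(\varepsilon_n).\tag{5}$$

**Lemma 2.** *On $A_n$, we have $R_n\asymp n^{-d}/h(u,v)$.*

*Proof.* If all entries of an array $c$ have order $n$, Euler's formula gives

$$m(c)M(c)\asymp\prod_j\frac{c_j!}{\Gamma(c_j+\alpha_j)}\prod_k\frac{\Gamma(c_{jk}+\alpha_{jk})}{c_{jk}!}\asymp\prod_jn^{1-\alpha_j}\prod_kn^{\alpha_{jk}-1}=n^{-d}.$$

Apply this to $u$, $v$ and $u+v$. By Eqs. 3 and 4, $R_n\,h(u,v)\asymp n^{-d}n^{-d}/n^{-d}=n^{-d}$. $\square$

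**Lemma 3.** *If $\theta^o=\theta^e$, then $R_n\to0$ almost surely.*

*Proof.* Write $\theta$ for the common value. Given the totals $u_j$ and $v_j$, the table has probability $M(u)M(v)\prod_{j,k}\theta_{jk}^{u_{jk}+v_{jk}}$. Among tables with the same margins $T$, this is proportional to $h$. Hence $P(u,v)=P(T)\,h(u,v)$.

A table with given margins is determined by the $d$ entries $u_{jk}$ with $k<r$. In a typical table, each of these has at most $2n\varepsilon_n+1$ possible values. Therefore

$$E\left[\frac{\mathbf 1_{A_n}}{h(u,v)}\right]=\sum_TP(T)\cdot\#\{\text{typical tables with margins }T\}\le(2n\varepsilon_n+1)^d .$$

By Lemma 2, $E[R_n\mathbf 1_{A_n}]=O(\varepsilon_n^d)$. Since $d\ge2$, we have $\varepsilon_n^{d+1}\le n^{-6/5}$, so $\sum_n\varepsilon_nR_n\mathbf 1_{A_n}$ has finite expectation. As $A_n$ eventually holds,

$$\sum_n\varepsilon_nR_n<\infty\quad\text{almost surely.}\tag{6}$$

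Now add one record. If it is observational and falls in cell $(j,k)$, then Eqs. 2 and 5 give, on $A_n$,

$$\frac{R_{n+1}}{R_n}=\frac{\alpha_{jk}+u_{jk}}{\alpha_j+u_j}\bigg/\frac{\alpha_{jk}+u_{jk}+v_{jk}}{\alpha_j+u_j+v_j}=\frac{\theta_{jk}+O(\varepsilon_n)}{\theta_{jk}+O(\varepsilon_n)}=1+O(\varepsilon_n).$$

For an experimental record, exchange $u$ and $v$. Thus $|R_{n+1}-R_n|=O(\varepsilon_nR_n)$ on $A_n$. By Eq. 6 these increments are almost surely summable, so $R_n$ converges. A positive limit would contradict Eq. 6, because $\sum_n\varepsilon_n=\infty$. $\square$

**Lemma 4.** *If $\theta^o\ne\theta^e$, then $R_n\to\infty$ almost surely.*

*Proof.* Choose $(j,k)$ with $\theta^o_{jk}\ne\theta^e_{jk}$. In the urn experiment of Section 3.2, the number of balls of color $k$ drawn from urn $j$ has mean $\mu=u_j(u_{jk}+v_{jk})/(u_j+v_j)$. By Eq. 5 there is a constant $\delta>0$ such that, on $A_n$,

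$$|u_{jk}-\mu|=\frac{u_jv_j}{u_j+v_j}\left|\frac{u_{jk}}{u_j}-\frac{v_{jk}}{v_j}\right|\ge\delta n .$$

So $h(u,v)$ is at most the probability of a deviation of at least $\delta n$ in $u_j\le n$ draws. Hoeffding's inequality bounds this by $2\exp(-2\delta^2n)$. Since $A_n$ eventually holds, Lemma 2 gives $R_n\to\infty$. $\square$

The main theorem follows.

**Theorem 1.** *Under Assumptions 1 and 2, $P(\mathcal H^a_{\mathbf Z}\mid D_o,D_e)$ converges almost surely to 1 if $\mathbf Z$ is an adjustment set, and to 0 otherwise.*

*Proof.* By Eq. 3 the posterior equals $1/(1+R_n)$. If $\mathbf Z$ is an adjustment set, then $\theta^o=\theta^e$ by Eq. 1, and Lemma 3 gives the limit 1. Otherwise $\theta^o\ne\theta^e$ by Assumption 1, and Lemma 4 gives the limit 0. $\square$
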